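\documentclass[aps,11pt]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\bR{\mathbb{R}}
\newcommand\mF{\mathcal{F}}
\newcommand\bC{\mathbf{C}}
\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bc{\mathbf{c}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\qed{$\square$}

\begin{document}

\title{Nonlinear models of information acquisition: question difficulty under a betweenness postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problem of deriving the form of a question difficulty functional from postulates is considered. Perevalov and Grace obtained an entropy weighted by a pseudotemperature function, assuming that difficulties of disjoint questions are averaged linearly. Here the difficulty of a union is only required to lie between those of its parts. For a nonatomic parameter space and priors with bounded densities, all such functionals are classified that obey the original decomposition postulate, extend continuously to weak limits of questions, and assign positive difficulty to a fair coin toss. They form a Shannon family, a R\'enyi family, and a sequential family parametrized by general means. Only the first admits a nonconstant pseudotemperature, which therefore forces linear averaging with a suitable weight. It is also found that the original postulates do not imply the original formula. Given decomposition, linear averaging and the same continuity, that formula holds exactly when a locality condition is met.
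\end{abstract}

\keywords{information theory; question difficulty; weighted entropy; betweenness; scoring rules}

\maketitle

\section{\label{s:intro}Introduction}
Anyone who consults an expert soon learns that the expert's knowledge is uneven. Two questions whose answers take the same number of bits to write down may be far from equally hard. A quantitative theory of information acquisition thus needs a measure of difficulty that responds to the subject of a question as well as to the probabilities of its answers.

Such a measure was proposed by Perevalov and Grace \cite{PG1}. They identify a question with a family $\bC=\{C_1,\dotsc,C_r\}$ of disjoint subsets of a parameter space $\Omega$ carrying a prior $P$. Their main theorem states that six postulates, Q1 through Q6, force the difficulty to be
\begin{equation}
G(\bC,P)=\frac{1}{P(\hat C)}\sum_{j=1}^r\Big(\int_{C_j}u\,dP\Big)\log\frac{1}{P(C_j)},
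\qquad \hat C=\bigcup_j C_j,
\label{eq:PG}
\end{equation}
where $u$ is a nonnegative function called the pseudotemperature. The argument rests on Postulate Q4, by which the difficulty of a union of disjoint questions is the $P$-weighted average of their difficulties. The authors point out that real sources may violate it, and expect it to be relaxed in more general models. The argument also takes for granted that $\Omega$ splits into finitely many homogeneous pieces, so it produces only step functions $u$.

The purpose of the present article is to remove both restrictions. We ask only that a union be no harder than the harder of its parts and no easier than the easier one. No rule for combining the two values is assumed to exist. We keep the decomposition postulate Q3 and replace the two postulates on homogeneous sets, Q5 and Q6, by the requirement that a fair coin toss have positive difficulty. The parameter space is nonatomic and priors have bounded densities. The continuity postulate Q2, for which no topology is given in \cite{PG1}, is taken to mean continuous extendability to weak limits of questions.

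Under these assumptions every solution has a pseudotemperature and belongs to one of three families (Theorem~\ref{th:main}). Two are given by closed formulas, of Shannon and R\'enyi type. In the third, the difficulty is a difference of two values of an arbitrary mean. The pseudotemperature can vary only in the Shannon family. Thus, for the uneven sources that motivate the theory, linearity is a consequence of the weaker postulates, although the averaging may carry an additional weight function.

The classification also shows that the theorem of \cite{PG1} needs a correction. Solutions of Q1 through Q6 may contain a scoring rule term that is absent from (\ref{eq:PG}). Given Q2, Q3 and Q4, we show that a locality condition is necessary and sufficient for (\ref{eq:PG}) to hold, with $u$ an arbitrary integrable function (Theorem~\ref{th:local}).

\subsection{Related work}
The theorem of \cite{PG1} is restated and applied in \cite{PG2,PG3,PG4}. Expression (\ref{eq:PG}) is a version of the weighted entropy of Belis and Guia\c{s}u \cite{BG}, and a weighted analogue of the R\'enyi entropy was introduced in \cite{GP}.

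The mean value postulate for incomplete distributions goes back to R\'enyi \cite{Renyi}, who also proposed replacing the arithmetic mean by a quasi-arithmetic one. The resulting characterizations, including those with weight functions, can be found in \cite{AD63,AD75}. Recently Lazarev \cite{Lazarev} carried this program over to general measure spaces and derived quasi-arithmetic means from a regular rule for combining values and masses. These characterizations concern entropies that are invariant under relabeling of outcomes, which excludes a varying pseudotemperature.

Dependence on the events themselves is allowed in the theory of inset entropies \cite{AD78,Ebanks}, where recursivity or branching is assumed. Closest to our setting is the theorem of Paszkiewicz and Sobieszek \cite{PS}: on a nonatomic space, a continuous functional that is additive on independent complete partitions is the sum of a function of the cell probabilities and a term of the form (\ref{eq:PG}) with signed $u$. We assume neither recursivity nor additivity.

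Betweenness is familiar from utility theory \cite{Chew,Dekel} and, as internality, from the theory of deviation means \cite{Daroczy,Pales}. Its combination with additivity and monotonicity is studied in \cite{MPST}. Our Lemma~\ref{l:root} is a variant of the implicit representations in \cite{Dekel,Pales}. Recovering weights by grouping three objects in different ways, as in Lemma~\ref{l:var}, is an idea used in \cite{BGSS,HO}. There a vector valued averaging axiom is assumed, whereas here it has to be extracted from a scalar inequality. Measures of information built from scoring rules are discussed in \cite{GR,FK}, and the use of locality to single out the logarithmic score in \cite{Bernardo}.

\subsection{Outline}
Section~\ref{s:prelim} fixes notation. Section~\ref{s:frame} describes questions and their weak limits. The postulates are stated and the classification is proved in Section~\ref{s:difficulty}. Section~\ref{s:relations} determines which solutions obey the chain rule. Section~\ref{s:examples} gives examples, among them a counterexample to the uncorrected theorem, and Section~\ref{s:conclusion} concludes.

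\section{\label{s:prelim}Preliminaries}
Throughout, $(\Omega,\mF,\mu)$ is a nonatomic probability space with $\mF$ countably generated, such as a cube with Lebesgue measure. Integrals with no measure indicated are taken with respect to $\mu$, and logarithms are natural. Let $K$ be the set of nonzero nonnegative elements of $L^\infty(\mu)$, and let $K_+\subset K$ consist of those bounded away from zero. For $a\in K$ put $|a|=\int a$ and $\bar a=a/|a|$.

We write $a_n\to a$ if the $a_n$ are uniformly bounded and $\int_A a_n\to\int_A a$ for all $A\in\mF$. This is weak* convergence, which is metrizable on bounded sets. Continuity always means continuity along such sequences.

A {\it list} $\ba=(a_1,\dotsc,a_r)$ is a finite nonempty unordered family of elements of $K$, called cells, with repetitions allowed. Its sum is $\hat a=\sum_j a_j$. The list $t\ba$ has cells $ta_j$, and $\ba\bb$ is the union of two lists, with multiplicities. A list of one cell is identified with that cell.

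A function $F$ of lists is {\it internal} if $F(\ba\bb)$ always lies in the closed interval with endpoints $F(\ba)$ and $F(\bb)$. It is {\it strictly internal} if, in addition, $F(\ba\bb)$ differs from both endpoints whenever they are distinct. The same terms apply to functions on $K_+$, with $a+b$ in place of $\ba\bb$.

Three facts will be needed.

(F1) A continuous additive function $\Lambda$ on $K_+$ has the form $\Lambda(a)=\int ga$ with $g$ integrable. The same holds on $\{a\in K: a\le f\}$ for $f\in K$, with $gf$ integrable. To see this, put $f=1$ in the first case and extend $\Lambda$ additively to all functions dominated by multiples of $f$. The identity $\Lambda(x)=m[\Lambda(f/2+x/m)-\Lambda(f/2)]$, with $m$ a large integer, shows that the extension is continuous along dominated sequences. Hence $A\mapsto\Lambda(f1_A)$ is a signed measure, and the Radon--Nikodym theorem applies.

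(F2) Let $d$ be continuous on $K_+$ with $d(ta)=d(a)$ for $t>0$. Then $d(a+sb)\to d(b)$ as $s\to\infty$. If $d$ is also nonconstant and strictly internal, its range is an open interval. Indeed, the range is connected. Given $a$, choose $b$ with $d(b)\ne d(a)$ and write $a=\epsilon b+c$ with $c\in K_+$. Then $d(a)$ lies strictly between $d(b)$ and $d(c)$.

(F3) Every Archimedean totally ordered abelian group has an order preserving embedding into $(\bR,+)$. This is H\"older's theorem \cite{Fuchs}.

\section{\label{s:frame}Information acquisition}
\subsection{Questions}
A {\it prior} is a probability measure $P$ with a density $f\in K$. If $P(C)>0$, the conditional measure $P_C$ is again a prior.

{\bf Definition:} A question for the prior $P$ is a finite nonempty collection $\bC=\{C_1,\dotsc,C_r\}$ of disjoint measurable sets of positive probability. It is {\it complete} if $\hat C=\Omega$ and {\it ideal} if $r=1$.

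A difficulty functional assigns a real number $G(\bC,P)$ to every prior and every question for it. Sets of probability zero are discarded. The quantity written $G(D,\bC,P_D)$ in \cite{PG1} is our $G(\bC,P_D)$, since the prior already records the base space.

\subsection{Randomized questions}
A question determines the list $(f1_{C_1},\dotsc,f1_{C_r})$. When the sets $C_j$ are interleaved more and more finely, these lists may converge to a list with overlapping cells.

{\bf Definition:} A randomized question for $f\in K$ is a list $\ba$ with $\hat a\le f$.

One may think of $a_j(\omega)/f(\omega)$ as the chance that the $j$th answer is correct when the parameter is $\omega$. For instance, $(f/2,f/2)$ asks for the outcome of a fair coin toss. Randomized questions serve only as a tool. All postulates below concern ordinary questions.

\section{\label{s:difficulty}Question difficulty}
We keep the numbering of \cite{PG1} for the postulates taken from there.

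{\bf Postulate Q2} ({\it Continuity}). Let $\bC^n=\{C^n_1,\dotsc,C^n_r\}$ be questions for priors $P^n$ with densities $f_n$. If $f_n$ and all $f_n1_{C^n_j}$ converge to elements of $K$, then $G(\bC^n,P^n)$ has a finite limit.

The proof in \cite{PG1} begins by fixing a sufficiently fine finite partition $\{A_k\}$ of $\Omega$. Any continuous function of the numbers $P(A_k)$ and $P(C_j\cap A_k)$ satisfies Q2, and so does (\ref{eq:PG}) for every integrable $u$. The postulate is stronger than continuity in total variation, and Section~\ref{s:examples} shows that the latter would not suffice.

{\bf Postulate Q3} ({\it Decomposition}). For every question, $G(\bC,P)=G(\hat C,P)+G(\bC,P_{\hat C})$.

For an ideal question this gives $G(C,P_C)=0$, which is the certainty postulate Q1.

{\bf Postulate Q4} ({\it Mean value}). If $\hat C\cap\hat C'=\emptyset$, then
$$P(\hat C\cup\hat C')\,G(\bC\cup\bC',P)=P(\hat C)\,G(\bC,P)+P(\hat C')\,G(\bC',P).$$

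This is the postulate we wish to relax. Its replacement involves comparisons only.

{\bf Postulate B} ({\it Betweenness}). If $\hat C\cap\hat C'=\emptyset$ and $G(\bC,P)\le G(\bC',P)$, then
$$G(\bC,P)\le G(\bC\cup\bC',P)\le G(\bC',P).$$

Suppose a source finds it easier to name a bird when it is a duck than when it is a gull. Postulate B says that naming a bird that may be either is a task of intermediate difficulty. Clearly Q4 implies B.

{\bf Postulate N} ({\it Nondegeneracy}). If $P$ has density $f$ and $f1_{C^n}\to f/2$, then $\liminf_n G(C^n,P)>0$.

In other words, no source can call a coin toss without effort. The last postulate is used only in Theorem~\ref{th:local}.

{\bf Postulate L} ({\it Locality}). If two priors $P$ and $P'$ agree on all measurable subsets of $C$, then $G(C,P)=G(C,P')$.

We begin by transferring the postulates to randomized questions.

\begin{lemma}
Suppose Q2 holds. There is a unique function $G_f(\ba)$, defined for $f\in K$ and $\hat a\le f$, that is jointly continuous for each length of the list, satisfies $G_{tf}(t\ba)=G_f(\ba)$ for $t>0$, and agrees with $G$ on ordinary questions. Postulate Q3 implies
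\begin{equation}
G_f(\ba)=G_f(\hat a)+G_{\hat a}(\ba).
\label{eq:dec}
\end{equation}
Postulate B implies that $G_f$ is internal on its domain, Q4 implies $|\hat a|G_f(\ba)=\sum_j|a_j|G_f(a_j)$, N implies $G_a(a/2)>0$, and L implies $G_f(a)=G_{\bar a}(a)$ whenever $|f|=1$.
\label{l:ext}
\end{lemma}

{\bf Proof:} Let $|f|=1$. Put $q_j=a_j/f$ where $f>0$, and $q_j=1/r$ elsewhere. Take a refining sequence of finite partitions generating $\mF$. Since $\mu$ is nonatomic, there are disjoint sets $C^n_1,\dotsc,C^n_r$ with $\mu(C^n_j\cap A)=\int_A q_j$ for every cell $A$ of the $n$th partition. Then $1_{C^n_j}\to q_j$, so $f1_{C^n_j}\to a_j$. If $\hat a=f$, these questions may be taken complete.

Define $G_f(\ba)$ as the limit of their difficulties. Interlacing two sequences shows that every sequence as in Q2 with limit $(f,\ba)$ gives the same value. Continuity follows by a diagonal argument, because convergence is metrizable on bounded sets and the approximating questions share the prior $f$. Extend to all $f\in K$ by scaling. The assertions about Q3, B, Q4 and N follow by passing to the limit.

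Now assume L. If $|a|=1$, then $f=\bar a$. Otherwise choose sets with $1_{E_n}\to1/2$, and let
$$f_n=2a1_{E_n}+c_n(f-a)1_{\Omega\setminus E_n},\qquad
f'_n=2a1_{E_n}+c'_n(\bar a-a)1_{\Omega\setminus E_n},$$
with constants making both integrals equal to 1. Then $c_n,c'_n\to2$, so $f_n\to f$, $f'_n\to\bar a$ and $2a1_{E_n}\to a$. The two priors agree on $E_n$, and in the limit $G_f(a)=G_{\bar a}(a)$. \qed

The logarithm and the pseudotemperature can now be obtained without any homogeneous sets. Define the {\it temperature} of $a\in K$ by $T(a)=G_a(a/2)/\log2$. It is continuous, satisfies $T(ta)=T(a)$, and is positive under N.

\begin{lemma}
Suppose Q2, Q3 and B hold. Then, for $\hat a\le f$ and $0<t\le1$,
\begin{equation}
G_f(t\ba)=G_f(\ba)-T(\hat a)\log t.
\label{eq:scale}
\end{equation}
\label{l:temp}
\end{lemma}

{\bf Proof:} Fix $a\le f$ and put $g(t)=G_a(ta)$. This function is the same for all positive multiples of $a$, and $g(1)=0$ by (\ref{eq:dec}). By internality, a list of identical cells has the same difficulty as one of them. Applying (\ref{eq:dec}) to $n$ copies of $b/n$, where $b\le f$ is a multiple of $a$, we get $G_f(b/n)=G_f(b)+g(1/n)$.

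For integers $m\le n$, the cell $a/n$ is both an $n$th part of $a$ and an $m$th part of $ma/n$. Hence $G_f(ma/n)-G_f(a)=g(1/n)-g(1/m)$. Taking $f=a$ shows that the right side is $g(m/n)$. By continuity $G_f(ta)=G_f(a)+g(t)$ for all $t\in(0,1]$. In particular $g(st)=g(s)+g(t)$, so $g(t)=-T(a)\log t$. For longer lists use (\ref{eq:dec}), whose last term is unchanged by scaling. \qed

For $f\in K_+$, a small multiple of any list lies in the domain of $G_f$. We use (\ref{eq:scale}) to extend $G_f$ to all lists. Then (\ref{eq:dec}) persists and (\ref{eq:scale}) holds for all $t>0$, although internality is so far known only on the original domain. Put $M=G_1$. By (\ref{eq:dec}), wherever $G_f$ is defined,
\begin{equation}
G_f(\ba)=M(\ba)-d_f(\hat a),\qquad d_f(a)=M(a)-G_f(a).
\label{eq:d}
\end{equation}

The list consisting of $n$ copies of $ta/n$ has sum $ta$ and difficulty
\begin{equation}
G_f(a)+T(a)\log(n/t).
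\label{eq:ref}
\end{equation}
Under N this has two consequences. Taking $t=1$, we can make a list with a prescribed sum arbitrarily hard, through a sequence of values with bounded gaps. Also, given $a$, $b$ and $\theta<1$, we can arrange a {\it tie}. Choose a hard enough list with sum $a$. Its difficulty is then matched exactly by a list with sum $tb$ for some $t\in(\theta,1]$, since the numbers $n/t$ cover a half-line.

The next three lemmas establish, in two different situations, an identity of the form
\begin{equation}
W(\hat a)\,h_\rho(M(\ba))=\sum_j W(a_j)\,h_\rho(M(a_j)),
\label{eq:mean}
\end{equation}
where $h_1(x)=x$ and $h_\rho(x)=(e^{(1-\rho)x}-1)/(1-\rho)$ for $\rho\ne1$. Call $W$ a {\it weight} if it is a positive, additive and continuous function on $K_+$.

\begin{lemma}
Suppose Q2, Q3, B and N hold and $T$ is not constant. Then there is a weight $W$ such that (\ref{eq:mean}) holds with $\rho=1$ for all lists in $K_+$.
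\label{l:var}
\end{lemma}

{\bf Proof:} All cells below belong to $K_+$, on which $T$ is nonconstant by continuity. The function $M_\tau(\ba)=M(\ba)+\tau T(\hat a)=G_1(e^{-\tau}\ba)$ satisfies the internality inequalities for $\ba,\bb$ as soon as $\tau\ge\log\|\hat a+\hat b\|_\infty$. Letting $\tau\to\infty$ shows that $T$ is internal. For $T(a)\ne T(b)$ define $\lambda=\lambda(a,b)\in[0,1]$ by
$$T(a+b)=\lambda T(a)+(1-\lambda)T(b).$$

Suppose $T(\hat a)\ne T(\hat b)$ and the colder list is the harder one, by a margin of at least $|T(\hat a)-T(\hat b)|\log\|\hat a+\hat b\|_\infty$. Then $M_\tau(\ba)=M_\tau(\bb)$ for an admissible $\tau$, and $M_\tau(\ba\bb)$ has the same value. Subtracting the temperature terms gives
\begin{equation}
M(\ba\bb)=\lambda M(\ba)+(1-\lambda)M(\bb),\qquad\lambda=\lambda(\hat a,\hat b).
\label{eq:cross}
\end{equation}
The required margin depends only on the two sums.

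{\it Step 1: $T$ is strictly internal.} Suppose $T(a+b)=T(a)\ne T(b)$, so that $\lambda(a,b)=1$. Take lists $\ba,\bb,\bb'$ with sums $a,b,b$ and $M(\bb)\ne M(\bb')$, making the colder side much harder than the warmer. By (\ref{eq:cross}), $M(\ba\bb)=M(\ba\bb')=M(\ba)$. With $\lambda'=\lambda(a+b,b)$, another application gives
$$\lambda'M(\ba)+(1-\lambda')M(\bb')=M(\ba\bb\bb')=\lambda'M(\ba)+(1-\lambda')M(\bb).$$
Hence $\lambda'=1$, that is, $T(a+2b)=T(a)$. By induction $T(a+2^kb)=T(a)$ for all $k$, contradicting (F2). Thus $0<\lambda<1$ always, and by (F2) $T$ has no minimum on $K_+$. Put $\kappa=\lambda/(1-\lambda)$.

{\it Step 2: construction of $W$.} Let $T(a_1)>T(a_2)>T(a_3)$. Take lists $\ba_i$ with sums $a_i$ and values $x_i=M(\ba_i)$, where $x_1$, $x_2-x_1$ and $x_3-x_2$ are large. Joining $\ba_1$ and $\ba_2$ first, two applications of (\ref{eq:cross}) give $M(\ba_1\ba_2\ba_3)=\sum\alpha_ix_i$. The $\alpha_i$ are positive, sum to 1, depend only on the $a_i$, and satisfy
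$$\kappa(a_1,a_2)=\frac{\alpha_1}{\alpha_2},\qquad
\kappa(a_1+a_2,a_3)=\frac{\alpha_1+\alpha_2}{\alpha_3},\qquad
T(a_1+a_2+a_3)=\sum\alpha_iT(a_i).$$
Joining $\ba_2$ and $\ba_3$ first gives another linear form with the same values. The allowed region of triples $x$ contains arbitrarily large cubes, and the values (\ref{eq:ref}) have bounded gaps. So the two forms agree on a $2\times2\times2$ grid and are identical. Therefore $\kappa(a_2,a_3)=\alpha_2/\alpha_3$.

We claim that also $\kappa(a_1,a_3)=\alpha_1/\alpha_3$. With $\lambda=\lambda(a_1,a_3)$,
$$M(\ba_1\ba_3)-x_2=(1-\lambda)(x_3-x_2)-\lambda(x_2-x_1).$$
This can be made large with either sign, on subregions that still contain arbitrarily large cubes. If $T(a_1+a_3)\ne T(a_2)$, we may therefore join $\ba_2$ last and compare coefficients as before. If $T(a_1+a_3)=T(a_2)$, then $T(a_2)=T(a_1+a_2+a_3)=\sum\alpha_iT(a_i)$. This gives $(\alpha_1+\alpha_3)T(a_1+a_3)=\alpha_1T(a_1)+\alpha_3T(a_3)$, and the claim again follows. Consequently
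\begin{equation}
\kappa(a_1,a_3)=\kappa(a_1,a_2)\kappa(a_2,a_3),\qquad
\kappa(a_1+a_2,a_3)=\kappa(a_1,a_3)+\kappa(a_2,a_3).
\label{eq:kappa}
\end{equation}

Define $W(a)=\kappa(a,c)/\kappa(1,c)$, where $c$ is colder than both $a$ and the constant function 1. Comparing two choices of $c$ with a still colder third, the first identity in (\ref{eq:kappa}) shows that $W$ is well defined. It is positive and continuous. For $T(a)\ne T(b)$, (\ref{eq:kappa}) gives $\kappa(a,b)=W(a)/W(b)$ and $W(a+b)=W(a)+W(b)$. If $T(a)=T(b)$, take a colder $c$. Then
$$W(a+b)+W(c)=W(a+b+c)=W(a)+W(b+c)=W(a)+W(b)+W(c).$$
So $W$ is a weight.

{\it Step 3: removal of the margin.} Put $\Phi(\ba)=W(\hat a)M(\ba)$. Then (\ref{eq:cross}) reads $\Phi(\ba\bb)=\Phi(\ba)+\Phi(\bb)$. Now let $\ba,\bb$ be arbitrary. Choose $c$ colder than $\hat a$ and $\hat b$, and enlarge it by a scalar factor until $T(\hat b+c)<T(\hat a)$. If $\bc$ is a hard enough list with sum $c$, then (\ref{eq:cross}) applies to the pairs $(\ba\bb,\bc)$ and $(\bb,\bc)$. Since $M(\bb\bc)\to\infty$ as $M(\bc)\to\infty$, it applies to $(\ba,\bb\bc)$ as well. Thus
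$$\Phi(\ba\bb)+\Phi(\bc)=\Phi(\ba\bb\bc)=\Phi(\ba)+\Phi(\bb)+\Phi(\bc).$$
Hence $\Phi$ is additive on all lists, which is (\ref{eq:mean}). \qed

To treat constant temperature we need one more notion.

{\bf Definition:} Let $X$ be $K$ or $K_+$. A {\it surprisal mean} on $X$ is an internal function $M$ of lists in $X$ that is continuous for each length and satisfies $M(t\ba)=M(\ba)-\log t$ for $t>0$.

If $T\equiv1$, then $G_f$ is a surprisal mean on $K$ for every $f\in K_+$. The next two lemmas concern arbitrary surprisal means. Call a list {\it null} if $M$ vanishes on it. A function $\phi$ of cells is extended to lists by $\phi(\ba)=\sum_j\phi(a_j)$.

\begin{lemma}
Let $M$ be a strictly internal surprisal mean on $X$, and let $X_0$ be the set of cells occurring in null lists. There is a continuous function $\phi:X_0\to\bR$ such that $M(\ba)$ and $\phi(\ba)$ have the same sign for every list in $X_0$.
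\label{l:root}
\end{lemma}

{\bf Proof:} Let $\Gamma$ be the free abelian group on $X_0$ modulo the subgroup generated by null lists, and denote classes by brackets. Each cell in $X_0$ can be completed to a null list, so every element of $\Gamma$ is the class of a list. Unions of null lists are null, so two lists have the same class exactly when they become equal after adjoining null lists.

By strictness, adjoining a null list preserves the sign of $M$. This sign is therefore defined on $\Gamma$, and it vanishes only at 0. By internality the positive elements are closed under addition, and so are the negative ones. Hence $\Gamma$ is a totally ordered group.

Fix $p>0$ in $\Gamma$ and an integer $k\ge1$. If $a_n\to a$ in $X_0$, then eventually
\begin{equation}
-p<k([a_n]-[a])<p.
\label{eq:small}
\end{equation}
For the left inequality, represent $p-k[a]$ by a list. Adjoining $k$ copies of $a$ makes $M$ positive, and by continuity so does adjoining $k$ copies of $a_n$. For the right inequality use $-p-k[a]$.

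Let $z$ be a cell with $M(z)=0$. Join any null list to the list $(z,\dotsc,z)$ of the same length by a segment, and replace each list $\bx$ on it by $e^{M(\bx)}\bx$. This is a path of null lists, so every $a\in X_0$ is joined to $z$ by a path in $X_0$. By (\ref{eq:small}) and compactness of the parameter interval, $[a]=[a]-[z]$ lies between $-np$ and $np$ for some $n$. Hence $\Gamma$ is Archimedean. Let $\phi(a)$ be the image of $[a]$ under the embedding (F3). Continuity of $\phi$ follows from (\ref{eq:small}). \qed

\begin{lemma}
Let $M$ and $M'$ be surprisal means on $K_+$ with $M(\ba)-M'(\ba)=d(\hat a)$ for a nonconstant function $d$. Then (\ref{eq:mean}) holds for all lists in $K_+$, with some $\rho\in\bR$ and some weight $W$.
\label{l:const}
\end{lemma}

{\bf Proof:} The function $d$ is continuous and $d(ta)=d(a)$. Formula (\ref{eq:ref}), with $T=1$, applies to both means.

{\it Step 1: $d$ is strictly internal.} Take lists with sums $a$ and $tb$ that tie for $M$. Internality of $M'$ puts $d(a+tb)$ between $d(a)$ and $d(b)$. Letting $t\to1$ shows that $d$ is internal.

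Suppose $d(a+b)=d(a)\ne d(b)$. Then $d(a+tb)=d(a)$ for $0<t\le1$, since $a+tb=(1-t)a+t(a+b)$. Choose $\ba,\bb,\bb'$ with sums $a,tb,t'b$, where $t,t'\in(3/4,1]$, such that $M(\bb)=M(\ba)$ and $M'(\bb')=M'(\ba)$. Each of $\ba\bb$ and $\ba\bb'$ shares with $\ba$ the value of $d$ and of one mean, hence of both means. Adjoining $\bb$ to $\ba\bb'$ gives $M(\ba\bb\bb')=M(\ba)$, and adjoining $\bb'$ to $\ba\bb$ gives $M'(\ba\bb\bb')=M'(\ba)$. So $d(a+sb)=d(a)$ with $s=t+t'>3/2$. Iterating contradicts (F2). It follows that the range $J$ of $d$ is an open interval.

{\it Step 2: moving $d$ at a fixed level.} Given a list $\bx$ and $c\in J$, there is a list $\bb$ with $M(\bb)=M(\bx)$ and $d(\hat x+\hat b)=c$. Indeed, rescaling the points of a segment gives a path of cells $b_s$, $0\le s\le1$, with $M(b_s)=M(\bx)$ and $d(b_0)<c<d(b_1)$. For large $n$ we have $d(\hat x+nb_0)<c<d(\hat x+nb_1)$, so $n$ copies of some $b_s$ will do. The same holds with $M'$ in place of $M$.

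Moving $d$ to $c_1$ at fixed $M$, and then to $c_2$ at fixed $M'$, changes $M$ by $c_2-c_1$. Finitely many such moves complete any list to a null list. The same is true for $M'$.

{\it Step 3: both means are strictly internal.} Suppose $M(\bx\by)=M(\bx)<M(\by)$. These relations survive if a list $\bb$ with $M(\bb)=M(\bx)$ is adjoined to $\bx$. By Step 2 and openness of $J$ we may thus assume
$$0<d(\hat y)-d(\hat x)<M(\by)-M(\bx).$$
Then $M'(\by)>M'(\bx)$, so $M'(\bx\by)\ge M'(\bx)$. By Step 1, $d(\hat x+\hat y)>d(\hat x)$. Adding these gives $M(\bx\by)>M(\bx)$, a contradiction. The case $M(\by)<M(\bx)$ and the mean $M'$ are treated symmetrically. Lemma~\ref{l:root} now provides functions $\phi$ and $\phi'$ for the two means, and by Step 2 they are defined on all of $K_+$.

{\it Step 4: a scaling law for $\phi$.} Let $Z$ be the group of formal differences $\ba-\ba'$ of lists with equal sums. It is invariant under scaling of cells. The homomorphism induced on $Z$ by $\phi$ is nonzero, since $2\phi(z/2)-\phi(z)>0$ when $M(z)=0$.

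Fix $c\in J$ and put $\psi(a)=\phi'(e^{-c}a)$. The sign of $\psi(\bx)$ is that of $M'(\bx)+c$, so it equals the sign of $\phi(\bx)$ whenever $d(\hat x)=c$. Given $\ba-\ba'\in Z$, use Step 2 to find $\bb$ with $M(\ba'\bb)=0$ and $d(\hat a+\hat b)=c$. Then $\phi(\ba'\bb)=\psi(\ba'\bb)=0$, and the numbers
$$\phi(\ba)-\phi(\ba')=\phi(\ba\bb),\qquad\psi(\ba)-\psi(\ba')=\psi(\ba\bb)$$
have the same sign. Two nonzero real homomorphisms with the same sign everywhere are positively proportional, because the signs at the elements $nx-my$ determine the ratios of their values. Hence $\phi'(e^{-c}x)=\alpha_c\phi(x)$ on $Z$, with $\alpha_c>0$.

Comparing different $c\in J$ gives $\phi(tx)=\chi(t)\phi(x)$ on $Z$ for $t$ near 1, and by iteration for all $t>0$. Here $tx$ denotes scaling of cells. The function $\chi$ is positive, continuous and multiplicative, so $\chi(t)=t^\rho$ for some $\rho\in\bR$.

{\it Step 5: solution.} The function $\ell_t(a)=\phi(ta)-t^\rho\phi(a)$ vanishes on $Z$. It is therefore additive in $a$ and, being continuous, positively homogeneous. It follows that
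$$\ell_{st}=t\ell_s+s^\rho\ell_t.$$
If $\rho\ne1$, symmetry in $s$ and $t$ gives $(t-t^\rho)\ell_s=(s-s^\rho)\ell_t$. If $\rho=1$, then $\ell_t/t$ is a continuous additive function of $\log t$. In both cases $\ell_t=-t^\rho h_\rho(\log t)W$ for a continuous additive $W$. Hence
$$\phi(e^\xi\ba)=e^{\rho\xi}\big[\phi(\ba)-h_\rho(\xi)W(\hat a)\big].$$
The left side has the sign of $M(\ba)-\xi$, and $h_\rho$ is strictly increasing. Therefore $W>0$ and $\phi(\ba)=W(\hat a)h_\rho(M(\ba))$. Since $\phi(\ba)=\sum_j\phi(a_j)$, this is (\ref{eq:mean}). \qed

We are now ready for the main result. By a {\it score} we mean a family of functions $s_P\in L^1(P)$, one for each prior, also written $s_f$, such that $\int s_fa$ is jointly continuous on the set of pairs $f,a\in K$ with $|f|=1$ and $a\le f$. One may read $s_P(\omega)$ as the loss incurred by believing $P$ when the parameter is $\omega$.

\begin{theorem}
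Let $(\Omega,\mF,\mu)$ be nonatomic and countably generated, and let $G$ be defined for all priors with bounded densities.

(a) $G$ satisfies Postulates Q2, Q3, B and N if and only if it has at least one of the following forms.

{\rm I (Shannon type).} For a score $s$ and functions $u,w>0$ with $w,uw\in L^1(\mu)$,
\begin{equation}
G(\bC,P)=\frac{\sum_j\int_{C_j}\big[uw\log\frac{1}{P(C_j)}+s_P-s_{P_{C_j}}\big]\,dP}{\int_{\hat C}w\,dP}.
\label{eq:I}
\end{equation}

{\rm II (R\'enyi type).} For constants $u>0$ and $\rho\in\bR\setminus\{1\}$, and a positive score $s$,
\begin{equation}
G(\bC,P)=\frac{u}{1-\rho}\log\frac{\sum_jP(C_j)^{\rho-1}\int_{C_j}s_{P_{C_j}}\,dP}{\int_{\hat C}s_P\,dP}.
\label{eq:II}
\end{equation}

{\rm III (Sequential type).} For a constant $u>0$ and a surprisal mean $M$ on $K$, with $f=dP/d\mu$,
\begin{equation}
G(\bC,P)=u\,\big[M(f1_{C_1},\dotsc,f1_{C_r})-M(f)\big].
\label{eq:III}
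\end{equation}
If the temperature $T$ is not constant, $G$ is of type I.

(b) $G$ satisfies Postulates Q2, Q3 and Q4 if and only if it has the form (\ref{eq:I}) with $w=1$, a score $s$, and a function $u\in L^1(\mu)$ of arbitrary sign.
\label{th:main}
\end{theorem}

{\bf Proof:} We first check sufficiency. Each formula is a continuous function of $f$ and the cells $a_j=f1_{C_j}$ that makes sense for all randomized questions, so Q2 holds. In each formula the terms involving $P_{\hat C}$ and $P(\hat C)$ cancel from $G(\hat C,P)+G(\bC,P_{\hat C})$, which gives Q3. Postulate B holds in types I and II because $(x+x')/(y+y')$ lies between $x/y$ and $x'/y'$ for $y,y'>0$, and in type III by definition. The temperature is $T(a)=\int uwa/\int wa$ in type I and $T\equiv u$ otherwise, which gives N in part (a). Formula (\ref{eq:I}) with $w=1$ satisfies Q4.

For necessity in (a), suppose first that $T$ is a constant $u$. Dividing $G$ by $u$, we may take $u=1$. If $d_f$ is constant on $K_+$ for every $f\in K_+$, that constant is $d_f(f)=M(f)$. Then $G_f(\ba)=M(\ba)-M(f)$ when $f$ and all cells lie in $K_+$. Replacing $a_j$ by $a_j+\epsilon$ and $f$ by $f+r\epsilon$ extends this to all randomized questions, so $G$ is of type III. Otherwise Lemma~\ref{l:const} applies to $M$ and some $M'=G_f$. If $T$ is not constant, Lemma~\ref{l:var} applies. It remains to treat the case where (\ref{eq:mean}) holds on $K_+$, with $T\equiv1$ if $\rho\ne1$.

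By (F1), $W(a)=\int wa$ with $w\ge0$ integrable, and we use this formula on all of $K$. Suppose $W(a)=0$ for some $a\in K$. Apply (\ref{eq:mean}) to the list $(a+\epsilon,\,a/2+k\epsilon)$, divide by $\epsilon W(1)$, and let $\epsilon\to0$. For every $k>0$ we obtain
$$(1+k)\,h_\rho(M(a,a/2))=h_\rho(M(a))+k\,h_\rho(M(a/2)).$$
This forces $M(a)=M(a/2)$, contrary to $T(a)>0$. Thus $w>0$ almost everywhere. By continuity (\ref{eq:mean}) holds for all lists in $K$.

Combining (\ref{eq:mean}) with (\ref{eq:d}) gives, for $\hat a\le f$,
\begin{align}
W(\hat a)\,G_f(\ba)&=\sum_j\Phi(a_j)+\Lambda_f(\hat a)&&(\rho=1),\label{eq:lin}\\
e^{(1-\rho)G_f(\ba)}&=\frac{\sum_j\Phi(a_j)}{\Lambda_f(\hat a)}&&(\rho\ne1).\label{eq:exp}
\end{align}
In the first line $\Phi=WM$ and $\Lambda_f=-Wd_f$. In the second, $\Phi=We^{(1-\rho)M}$ and $\Lambda_f=We^{(1-\rho)d_f}>0$.

Let $a+b\le f$, and take lists $\ba,\bb$ with sums $a,tb$ that tie for $G_f$. Their union has the same difficulty. Solving (\ref{eq:lin}) or (\ref{eq:exp}) for $\Lambda_f$ at these three lists gives $\Lambda_f(a+tb)=\Lambda_f(a)+\Lambda_f(tb)$. Letting $t\to1$ shows that $\Lambda_f$ is additive. By (F1), $\Lambda_f(a)=\int s_fa$. The functions $s_f$ with $|f|=1$ form a score, since $\Lambda_f(a)$ is jointly continuous, and this score is positive if $\rho\ne1$.

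We still have to identify $\Phi$. Let $|a|\le1$, and use (\ref{eq:lin}) or (\ref{eq:exp}) with $f=\bar a$ and the single cell $a$. By Lemma~\ref{l:temp}, $G_{\bar a}(a)=-T(a)\log|a|$. For $\rho\ne1$ this gives $\Phi(a)=|a|^{\rho-1}\int s_{\bar a}a$, and (\ref{eq:exp}) becomes (\ref{eq:II}). For $\rho=1$ it gives
$$\Phi(a)=-W(a)T(a)\log|a|-\int s_{\bar a}a.$$
Comparing (\ref{eq:mean}) at $\ba$ and at $\ba/2$ shows that $WT$ is additive. By (F1) and continuity, $W(a)T(a)=\int uwa$ on $K$ with $uw$ integrable, and $u>0$ by N. Now (\ref{eq:lin}) becomes (\ref{eq:I}).

For necessity in (b), put $W(a)=|a|$ and $\rho=1$. Lemma~\ref{l:temp} applies because Q4 implies B. By Lemma~\ref{l:ext}, (\ref{eq:mean}) holds when $\hat a\le1$. Hence $WT$ is additive, and (\ref{eq:mean}) extends to all lists by (\ref{eq:scale}). Subtracting the mean value identity for $G_f$ from that for $M$ shows directly that $\Lambda_f=-Wd_f$ is additive. No ties are needed, and the identification of $s$, $\Phi$ and $u$ proceeds as above, without the conclusion $u>0$. \qed

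Theorem~\ref{th:main} allows linearity to fail only for a source of uniform temperature. If a coin toss is harder under one prior than under another, the difficulty of every question is the average of the difficulties of its cells with respect to $w\,dP$. The function $w$ may be viewed as the attention the source pays to different parts of the parameter space. In particular, the postulates admit no R\'enyi analogue of (\ref{eq:PG}) with a varying pseudotemperature.

The three types overlap. Type III owes its name to the identity
\begin{equation}
G(\bC,P)=G(D,P)+G(\bC,P_D),\qquad\hat C\subset D,
\label{eq:seq}
\end{equation}
which it satisfies for every $D$. When its mean is strictly internal, Lemma~\ref{l:root} describes $M(\ba)$ as the unique $\xi$ for which $\sum_j\phi(e^\xi a_j)$ is defined and equal to zero.

The scores describe how the difficulty of a cell depends on what lies outside it. Locality removes this dependence.

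\begin{theorem}
In the setting of Theorem~\ref{th:main}, the following hold.

(a) $G$ satisfies Q2, Q3, B, N and L if and only if it is of type I with $s_P=0$, of type II with $s_P=w$ for one positive $w\in L^1(\mu)$, or of type III with $M(a)=-\log|a|$ on single cells.

(b) $G$ satisfies Q2, Q3, Q4 and L if and only if it has the form (\ref{eq:PG}) with $u\in L^1(\mu)$. The function $u$ is unique, and it is nonnegative exactly when $G$ is.
\label{th:local}
\end{theorem}

{\bf Proof:} By Lemmas~\ref{l:ext} and \ref{l:temp}, Postulate L gives $G_f(a)=-T(a)\log|a|$ for $|f|=1$. Taking $f=1$ and scaling, we get $M(a)=-T(a)\log|a|$ for all $a\in K$. Hence $d_f=0$ whenever $|f|=1$. In the proof of Theorem~\ref{th:main} this yields $\Lambda_f=0$ for $\rho=1$, $\Lambda_f=W$ for $\rho\ne1$, and the stated condition in type III.

Conversely, in each listed case $G(C,P)=-T(f1_C)\log P(C)$, so L holds. In (b) we have $\int ua=|a|T(a)$, which determines $u$. If $G\ge0$, then $T\ge0$ and so $u\ge0$. The reverse implication is clear from (\ref{eq:PG}). \qed

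Part (b) is the corrected form of the theorem of \cite{PG1}. It uses neither Q5 nor Q6, and it covers pseudotemperatures that are not constant on any set of positive measure, such as the quadratic one in the examples of \cite{PG1}.

\section{\label{s:relations}Relationships between different questions}
Conditional difficulty and the overlap of two questions are studied in \cite{PG1} by means of the following chain rule.

{\bf Postulate Q3$'$} ({\it Chain rule}). If the complete question $\tilde\bC$ refines the complete question $\bC$, and $\tilde\bC_j$ consists of its cells inside $C_j$, then
$$G(\tilde\bC,P)=G(\bC,P)+\sum_jP(C_j)\,G(\tilde\bC_j,P_{C_j}).$$

It is natural to ask which of the new solutions obey it.

\begin{lemma}
Under Postulates Q2, Q3, B and N, Postulate Q3$'$ is equivalent to Postulate Q4.
\end{lemma}

{\bf Proof:} That Q3 and Q4 imply Q3$'$ is Lemma 1 of \cite{PG1}. Conversely, assume Q3$'$ and put $p=|\hat a|/|\hat a+\hat b|$. Passing to the limit as in Lemma~\ref{l:ext} gives
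$$G_f(\ba\bb)=G_f(\hat a,\hat b)+p\,G_{\hat a}(\ba)+(1-p)\,G_{\hat b}(\bb)$$
for $f=\hat a+\hat b$, and hence by (\ref{eq:dec}) for all $f\ge\hat a+\hat b$. Using (\ref{eq:dec}) again, we see that
$$G_f(\ba\bb)-p\,G_f(\ba)-(1-p)\,G_f(\bb)$$
is a continuous function of $\hat a$ and $\hat b$ alone, for fixed $f$. It vanishes at ties. Ties exist with sums $a$ and $tb$ for $t\le1$ arbitrarily close to 1, so it vanishes identically. This is Q4. \qed

Together with Theorem~\ref{th:local}, this shows that Q2, Q3, Q3$'$, B, N and L characterize (\ref{eq:PG}) with $u>0$.

\section{\label{s:examples}Examples}
Fix a set $A$ with $\mu(A)=1/2$. Our first example shows that Postulates Q1 through Q6 do not imply (\ref{eq:PG}). Recall from \cite{PG1} that a set $D$ is homogeneous if, for questions inside $D$, the value $G(\bC,P_D)$ depends only on the probabilities $P_D(C_j)$. Postulate Q5 requires (\ref{eq:seq}) for homogeneous $D$. Postulate Q6 requires $G(C,P_D)$ to decrease in $P_D(C)$ for such $D$.

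Take $u=w=1$ and the quadratic score $s_P=(1_A-P(A))^2$ in (\ref{eq:I}). Then Q1 through Q4 hold, and
$$G(C,P)=\log\frac{1}{P(C)}+\big(P_C(A)-P(A)\big)^2.$$
This is a smooth function of three probabilities, so the example does not depend on our reading of Q2.

If $0<P_D(A)<1$, then $D$ has two subsets of equal probability, one with $P_C(A)=1$ and one with $P_C(A)=P_D(A)$. Their difficulties under $P_D$ differ, so $D$ is not homogeneous. If $P_D(A)$ is 0 or 1, then $P_C(A)=P_D(A)$ for all $C\subset D$ of positive probability. In that case $D$ is homogeneous and the requirements of Q5 and Q6 are met. Thus all six postulates hold, and $\Omega$ is even a union of two homogeneous sets.

Under the prior $\mu$, the question $\{A,\Omega\setminus A\}$ has difficulty $\log2+1/4$, while an even split independent of $A$ has difficulty $\log2$. Formula (\ref{eq:PG}) would give both the value $(\int u)\log2$. The gap in \cite{PG1} occurs where an additive constant $v(D)$ is eliminated by setting $P(C)=1$. For $C\subset D$ this requires a change of prior, and $v(D)$ may depend on the prior. Here $v(D)=(P_D(A)-P(A))^2$.

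A similar score describes a source with preferred directions. Let $\Omega\subset\bR^n$ be bounded, let $m_P$ be the mean of $P$, and let $S$ be a positive semidefinite matrix. With $w=1$, the score $s_P(\omega)=(\omega-m_P)^\top S(\omega-m_P)$ adds
$$(m_{P_C}-m_P)^\top S\,(m_{P_C}-m_P)$$
to the difficulty of $C$. Dependence on a tensor of rank two, anticipated in \cite{PG1} for weaker postulates, is therefore already compatible with Q4.

Next consider the attention function. Let $s_P=0$, and let $(u,w)$ equal $(1,3)$ on $A$ and $(2,1)$ elsewhere. Under $\mu$ the ideal questions $A$ and $\Omega\setminus A$ have difficulties $\log2$ and $2\log2$. The complete question has difficulty $\frac54\log2$, whereas Q4 would demand $\frac32\log2$. This source satisfies Q2, Q3, B, N and L but not the chain rule.

The functional $G(\bC,P)=\min_j\log(1/P(C_j))$ is of type III. It is of neither of the other two types, because those are strictly internal.

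Finally, we show that continuity in total variation cannot replace Q2. Insert $u=w=1$ and $s_P=-\frac12\sin\log f$ into (\ref{eq:I}), although this family is not a score in our sense. The resulting functional satisfies Q3, Q4 and L. It is continuous under $L^1$ convergence of the cells, since $x\sin\log x$ is Lipschitz. Yet under $\mu$ a complete question with $n$ equally likely answers has difficulty $\log n+\frac12\sin\log n$, while (\ref{eq:PG}) would make it proportional to $\log n$.

\section{\label{s:conclusion}Conclusion}
This article has determined how much of the linear theory of question difficulty survives when averaging is weakened to betweenness. On a nonatomic space with priors of bounded density, and under weak continuity, decomposition and nondegeneracy, a pseudotemperature always exists. If it varies, the difficulty is a weighted linear average. If it is constant, R\'enyi and sequential models appear as well, and there are no others. Among the solutions of Q2, Q3 and Q4, the formula of Perevalov and Grace is singled out by locality.

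Two matters are left open. The sequential family is parametrized by all surprisal means, and we have represented these by an equation only in the strictly internal case. Also, when Q4 is not assumed, the classification relies on Postulate N. Nonlinear sources whose temperature vanishes or changes sign are therefore not covered.

\end{document}
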